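# Sample Complexity of Estimation from Set-Valued Observations: A Square-Root Law for Anonymized Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** At every time instant, each of $L$ independent stochastic systems emits a noisy copy of its parameter, and an analyst receives the outputs as an unordered set. Symmetric polynomials are known to give consistent estimates. How many sets are needed to locate the parameter set to within $\epsilon$ when $L$ is large?

Suppose the noise is Gaussian with known covariance $\sigma^2I$, and that $\alpha=(\sigma/\epsilon)^2\log L$ tends to infinity with $\alpha=L^{o(1)}$. We prove that in any fixed dimension the minimax number of sets is $L^{(2+o(1))\sqrt\alpha}$, whereas iid sampling from the corresponding mixture requires $L^{(1+o(1))\alpha}$ draws. We also determine the logarithm of the sample complexity up to constant factors in three further settings: Gaussian noise in arbitrary dimension; separated vector parameters with Gaussian noise, when $L$ is a superlinear power of $\sigma/\epsilon$; and unknown noise of bounded covariance, when $4\le\sigma/\epsilon\le L^{1/4}$.

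The upper bounds use a symmetric transform with complex phases, which estimates statistics of labeled trajectories without bias and without data association. The lower bounds use a new Fisher information inequality for anonymized observations.

## I. Introduction

Krishnamurthy [1] showed that the parameters of $L$ stochastic systems can be estimated consistently when their outputs arrive without labels. His adaptive filter estimates the coefficients of a symmetric polynomial and then factors it. The analysis keeps $L$ fixed, and the loss due to anonymization is evaluated in closed form for $L=2$. Anonymization, however, is meant for large groups. How much data does the best possible estimator need when $L$ is large?

Consider systems with unknown parameters $\theta_1,\dots,\theta_L\in\mathbb R^D$ and outputs
$$y_l(k)=\theta_l+v_l(k),\qquad l=1,\dots,L,\quad k=1,2,\dots \tag{1}$$
The noise has zero mean, is independent across systems, and is iid over time. At time $k$ the analyst sees only the unordered multiset
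$$y(k)=\{y_1(k),\dots,y_L(k)\}. \tag{2}$$
We study two noise models.

- **(G)** The noise is $N(0,\sigma^2I)$, with $\sigma$ known.
- **(U)** The noise laws are unknown and may differ between systems. Their covariances are at most $\sigma^2I$, with $\sigma$ known.

*Aim.* Write $\Theta=\{\theta_1,\dots,\theta_L\}$. The analyst seeks an *$\epsilon$-enclosure*, namely a set $\hat\Theta$ with
$$\Theta\subseteq\hat\Theta\subseteq\{x:\operatorname{dist}(x,\Theta)<\epsilon\}. \tag{3}$$
Let $n_G$ and $n_U$ be the least numbers of observation sets from which some estimator achieves (3) with probability at least $2/3$, for every model in the respective class. Let $n_{\rm iid}$ be the corresponding number of iid draws from the mixture $L^{-1}\sum_lN(\theta_l,\sigma^2I)$. Throughout,
$$r=\sigma/\epsilon,\qquad \alpha=r^2\log L,\qquad \Gamma=r\log^{3/2}L=\sqrt\alpha\,\log L .$$

*Remarks.* (i) An $\epsilon$-enclosure has Hausdorff error at most $\epsilon$. Conversely, an estimate with Hausdorff error below $\epsilon/2$ can be thickened into an $\epsilon$-enclosure. The parameters need not be bounded or distinct.

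(ii) The outputs in [1] are $\psi(k)\theta_l+v_l(k)$, where the analyst may choose the common input $\psi(k)$. We take $\psi(k)=I$. Under (G), any input of operator norm at most one can be simulated by multiplying each output by $\psi(k)$ and adding Gaussian noise. So our Gaussian lower bounds cover all such inputs, including adaptive ones. Unbounded inputs are not covered.

(iii) Averaging the elementary symmetric polynomials and factoring, which is the batch form of [1], can require exponentially many sets in $L$ (Appendix F). A different transform is needed.

### A. Main Idea. Symmetric Transforms with Phases

Take two observation sets and a function $f$, and write $f_l(k)=f(y_l(k))$ and $\mu_l=\mathbb Ef_l(k)$. The statistic
$$z=\Big(\sum_lf_l(1)\Big)\Big(\sum_lf_l(2)\Big)-\sum_{k=1}^2\sum_{l<l'}f_l(k)f_{l'}(k)$$
requires no labels. Its mean is $\sum_l\mu_l^2$. This is also the mean of $\sum_lf_l(1)f_l(2)$, which does require them.

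Replacing the signs by $m$th roots of unity extends the identity to any statistic of $m$ outputs of the same system. The variance is about $L^m$.

Averaging $m$ outputs of one system divides the noise variance by $m$. Isolating one parameter among $L$ calls for spatial frequencies up to $K\approx\epsilon^{-1}\log L$, and deconvolution at that frequency multiplies the variance by $e^{\sigma^2K^2/m}$. The total exponent is
$$m\log L+\sigma^2K^2/m .$$
For $m=1$ it is about $\alpha\log L$. Its minimum is $2\sqrt\alpha\log L$, attained at $m\approx\sqrt\alpha$. Our main result is that no estimator improves on this minimum.

### B. Main Results and Organization

1. Sec. II constructs the phased transform for arbitrary independent systems (Theorem 1).
2. Sec. III treats Gaussian noise, with $\alpha\to\infty$ and $\alpha=L^{o(1)}$. Theorem 2 gives $\log n_G\sim2\sqrt\alpha\log L$ and $\log n_{\rm iid}\sim\alpha\log L$ when $D=o(\Gamma)$. It also gives $\log n_G\asymp\Gamma+\log D$ for every $D$.
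3. Theorem 3 gives the exponent $\Theta(r\sqrt{\log r})$ for separated parameters under (G), with fixed $D\ge2$ and $L$ a superlinear power of $r$.
4. Sec. IV shows that $\log n_U\asymp r\log^2L+\log D$ for $4\le r\le L^{1/4}$ (Theorem 4).
5. Sec. V proves the Fisher information inequality behind the lower bounds. The theorems are proved in the Appendix.

### C. Related Works

Symmetric measurement equations originate with Kamen [2]. Under (G), the model is also orbit recovery for the symmetric group. Fan et al. [3] analyze its Fisher information for a fixed group at high and low noise. Han and Niles-Weed [4] and Liang and Han [5] bound the $\chi^2$ divergence between one anonymized set and $L$ iid mixture draws. Theorem 2 measures how far the two models move apart under repetition.

For iid Gaussian mixtures, Regev and Vijayaraghavan [6] identified the separation scale $\sigma\sqrt{\log L}$. Qiao et al. [7] give Fourier estimators whose exponents are quadratic in the noise-to-separation ratio. For binary outputs, an anonymized set is a Poisson binomial variable. Diakonikolas, Kane and Stewart [8] used Chebyshev polynomials to prove a $2^{\Omega(1/\epsilon)}$ lower bound for estimating its parameters.

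Several of our ingredients have precedents. Good [9] expressed cumulants through independent copies weighted by roots of unity. Schwartz and Oron [10] observed that correlations between single-photon emitters sharpen an image. We use the window of van der Maas [11], Chebyshev moment matching as in [8], [12], projections onto spans of tensor powers as in [13], and estimation by pairwise tests [14]. Shifting labels along a chain is inspired by the work of Peres and Sly on perturbed lattices [15]. To our knowledge, the matching bounds below are new.

## II. The Phased Symmetric Transform

In this section the outputs may lie in any measurable space. System $l$ has an arbitrary law $P_l$, and all outputs are independent. For a bounded real function $g$ of $m$ outputs, called a kernel, define
$$\lambda[g]=\sum_{l=1}^L\mathbb E\,g\big(y_l(1),\dots,y_l(m)\big).$$

Pool $m$ observation sets into $mL$ points $y_a$. Give each point of the $k$th set the phase $\omega_a=e^{2\pi ik/m}$. The pseudo-observation
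$$z[g]=\frac{(-1)^{m-1}}{m!}\operatorname{Re}\sum_{a_1,\dots,a_m\text{ distinct}}\omega_{a_1}\cdots\omega_{a_m}\,g(y_{a_1},\dots,y_{a_m}) \tag{4}$$
uses time stamps but no labels. Successive groups of $m$ sets give $z_1[g],z_2[g],\dots$, which drive the adaptive filter
$$\hat\lambda(j)=\hat\lambda(j-1)+j^{-1}\big(z_j[g]-\hat\lambda(j-1)\big). \tag{5}$$

**Theorem 1.** *For all $L,m\ge1$ and all laws $P_1,\dots,P_L$:*

1. *$\mathbb Ez[g]=\lambda[g]$.*
2. *$\operatorname{Var}z[g]\le(4eL)^m\|g\|_\infty^2$.*
3. *Let $\mathcal G$ be a finite family of kernels bounded by $B\ge1$. With probability at least $0.9$, medians of independent runs of (5) estimate every $\lambda[g]$, $g\in\mathcal G$, to within $1/8$. The number of sets used is*
$$O\big(m(4eL)^mB^2\log(2|\mathcal G|)\big). \tag{6}$$

*Discussion.* The kernel can be any bounded procedure applied to $m$ labeled outputs of one system. In this sense $n$ anonymized sets give access to labeled trajectories of length about $\log n/\log L$.

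The power of $L$ is optimal. A variance bound $(CL^c)^m\|g\|_\infty^2$ with $c<1$ would lower the constant $2$ in Theorem 2 to $2\sqrt c$, contradicting the lower bound there.

## III. Sample Complexity with Gaussian Noise

### A. Main Result. The Square-Root Law

**Theorem 2.** *Assume (G). Let $L\to\infty$, with $\alpha\to\infty$ and $\alpha=L^{o(1)}$.*

1. *If $D=o(\Gamma)$, then $n_G=L^{(2+o(1))\sqrt\alpha}$. Equivalently,*
$$\log n_G=(2+o(1))\,\frac\sigma\epsilon\,\log^{3/2}L .$$
2. *If $D=o(\Gamma)$, then $n_{\rm iid}=L^{(1+o(1))\alpha}$.*
3. *For arbitrary $D$, $\log n_G\asymp\Gamma+\log D$, with absolute constants.*

*Discussion.* 1. The assumptions hold for any fixed $\sigma/\epsilon$. At every fixed accuracy, the cost of anonymization is therefore superpolynomial in $L$ but far from exponential.

2. A set differs from $L$ mixture draws only in that each system contributes exactly once. This constraint improves the resolution obtainable from $n$ observations from $\sigma\log L/\sqrt{\log n}$ to $2\sigma\log^{3/2}L/\log n$.

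3. For fixed $D$, the estimator in Statement 1 is a bank of $L^{O(1)}$ filters (5) followed by a threshold. It uses $n^{3/2+o(1)}$ kernel evaluations. The estimator in Statement 3 uses exhaustive search and is not computationally efficient.

### B. Separated Vector Parameters

The hardest instances in Theorem 2 contain coinciding parameters. Let $n_{\rm sep}$ be defined like $n_G$, under the promise that $|\theta_l-\theta_{l'}|\ge2\epsilon$ for $l\ne l'$.

**Theorem 3.** *Assume (G). Fix $D\ge2$ and $\nu>1$. If $r\to\infty$ and $L=\lceil r^\nu\rceil$, then*
$$\log n_{\rm sep}\asymp r\sqrt{\log r},$$
*with constants depending on $D$ and $\nu$.*

## IV. Sample Complexity with Unknown Noise

The filter of [1] needs no knowledge of the noise law. The next result gives the cost of keeping this property.

**Theorem 4.** *Assume (U). For all sufficiently large $L$, all $4\le r\le L^{1/4}$ and all $D$,*
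$$\log n_U\asymp r\log^2L+\log D,$$
*with absolute constants.*

*Discussion.* At a fixed accuracy $\epsilon\le\sigma/4$, a variance bound alone permits estimation from $D^{O(1)}L^{O(\log L)}$ sets. For $D\le L^{O(1)}$, the exponent exceeds the Gaussian one by a factor of order $\sqrt{\log L}$. The lower bound uses noise laws that differ between systems, and the upper bound uses exhaustive search.

## V. Loss of Fisher Information due to Anonymity

Our lower bounds move some parameters along a path while the other systems stay fixed. Without labels, the effect of this motion can be spread over the fixed systems, where it has small variance.

For signed or complex densities, let $f_1f_2\cdots f_L$ denote the image of their product measure when the order of the coordinates is forgotten. This product is commutative and multilinear. For random variables, $\|\cdot\|$ is the $L^2$ norm.

A *relay* consists of $q$ sites with positive probability densities $p_1,\dots,p_q$, and $M$ systems at each site. We call $p_1$ its root. Let $\langle h\rangle_a$ be the average of $h$ over the outputs at site $a$. Define
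$$p=\sum_ap_a,\qquad Z_a=\prod_{i<a}\Big\langle\frac{p_{i+1}}{p_i}\Big\rangle_i,\qquad\Lambda[f]=\sum_aZ_a\Big\langle\frac fp\Big\rangle_a,$$
and let $\delta=M^{-1}\sum_{a<q}\chi^2(p_{a+1}\|p_a)$.

**Lemma 1.** *Weighting the law of a relay by $\Lambda[f]$ and then forgetting labels replaces one factor $p_1$ by $f$. If $\int f=1$ and $\delta\le1$, then*
$$\|\Lambda[f]-1\|\le2\Big(\frac1M\int\frac{|f|^2}p\Big)^{1/2}+2\sqrt\delta\int|f|. \tag{7}$$

*Proof.* Weighting by $\langle h\rangle_a$ replaces one factor $p_a$ by the density $hp_a$. The $a$th term of $\Lambda[f]$ therefore replaces $p_1,\dots,p_a$ by $p_2,\dots,p_a,fp_a/p$. Its net effect is to replace $p_1$ by $fp_a/p$. Summing over $a$ proves the first claim.

Let $\mu_a=\int fp_a/p$, so that $\sum\mu_a=1$ and $\sum|\mu_a|\le\int|f|$. Then
$$\Lambda[f]-1=\sum_aZ_a\big(\langle f/p\rangle_a-\mu_a\big)+\sum_a\mu_a(Z_a-1).$$
We have $\mathbb EZ_a=1$ and $\mathbb EZ_a^2\le e^\delta$. The first sum has orthogonal terms, so its squared norm is at most $e^\delta M^{-1}\int|f|^2/p$. The second has norm at most $\sqrt{e^\delta-1}\int|f|$. ∎

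Now let $f_\vartheta$ be a smooth one-parameter family of positive densities with Fisher information at most $s^2$. Consider a population made of moving systems with laws $f_{\vartheta_l(t)}$, of $J$ disjoint relays, and of any other fixed systems. Let $I(t)$ be the Fisher information about $t$ in one anonymized set. Put $U_j(\vartheta)=1-\Lambda_j[f_\vartheta]$ for relay $j$.

**Lemma 2.** *Suppose each $U_j$ extends analytically to a complex domain $\Omega$ containing the paths, and that $\|U_j\|\le1/e$ and $\|U_j'\|\le1$ there. Then $\Psi=-\sum_{j\le J}U_j'\prod_{i<j}U_i$ is analytic on $\Omega$, satisfies $\|\Psi\|\le2$, and*
$$\sqrt{I(t)}\le\Big\|\sum_l\dot\vartheta_l\Psi(\vartheta_l)\Big\|+se^{-J}\sum_l|\dot\vartheta_l|. \tag{8}$$

*Proof.* The relays are independent, so norms of products factor. Hence $\|\Psi\|\le\sum_je^{1-j}\le2$.

Let $\pi_j$ be the root of relay $j$. Write $f=f_\vartheta$, $f'=\partial_\vartheta f$ and $u_j=\pi_j-f$. Telescoping in the commutative product gives
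$$f'\prod_j\pi_j=\sum_{j=1}^Jf\Big(\prod_{i<j}u_i\Big)f'\Big(\prod_{i>j}\pi_i\Big)+f'\prod_ju_j .$$
In the $j$th summand, the moving system keeps its law $f$, root $j$ becomes $f'$, and each earlier root becomes $u_i$. By Lemma 1, these replacements are produced by the weights $-U_j'$ and $U_i$.

So the $t$-derivative of the anonymized law is obtained by weighting the labeled law by
$$V=\sum_l\dot\vartheta_l\Big[\Psi(\vartheta_l)+\frac{f'_{\vartheta_l}}{f_{\vartheta_l}}(y_l)\prod_jU_j(\vartheta_l)\Big]$$
and forgetting labels. The anonymized score is the conditional expectation of $V$ given the set. Thus $\sqrt I\le\|V\|$, which gives (8). ∎

Suppose a parameter at the start of a path is at distance at least $\epsilon$ from every parameter at its end. An $\epsilon$-enclosure then distinguishes the two endpoints, so their $n$-sample laws have total variation distance at least $1/3$. This distance is at most $\sqrt n$ times the $L^2$ distance between the square roots of the one-sample densities. The latter is at most $\frac12\int\sqrt I\,dt$. Therefore
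$$n\ge\frac49\Big(\int\sqrt{I(t)}\,dt\Big)^{-2}. \tag{9}$$

## VI. Conclusions

A symmetric transform with phases estimates statistics of labeled trajectories from anonymized sets. Under the assumptions of Theorem 2, it attains the exact exponent of the sample complexity in low dimension and its order in every dimension. It also attains the optimal order in the settings of Theorems 3 and 4.

We have not determined whether the constant $2$ persists beyond $D=o(\Gamma)$, or whether the high-dimensional bounds can be attained efficiently. Tracking time-varying parameters at the optimal exponent is another open question.

## Appendix: Proofs of Theorems

We rescale so that $\sigma=1$, and take $L$ sufficiently large except in Appendix A. The Chebyshev polynomial of degree $d$ is $T_d$.

### A. Proof of Theorem 1

Symmetrizing $g$ changes neither $z[g]$ nor $\lambda[g]$ and does not increase $\|g\|_\infty$. So assume $g$ is symmetric. It can then be integrated against commutative products of $m$ measures.

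Before taking the real part, (4) is $(-1)^{m-1}$ times the integral of $g$ against the coefficient of $x^m$ in $\prod_a(1+x\omega_a\delta_{y_a})$. Write $\delta_{y_a}=P_a+\xi_a$, where $P_a$ is the law of $y_a$. That coefficient equals
$$\sum_{|T|\le m}\Big(\prod_{a\in T}\omega_a\xi_a\Big)\,[x^{m-|T|}]\prod_{a\notin T}(1+x\omega_aP_a). \tag{10}$$
Each system occurs once with each $m$th root of unity, so
$$\prod_a(1+x\omega_aP_a)=\prod_l\big(1-(-xP_l)^m\big). \tag{11}$$

**Statement 1.** The terms of (10) with $T\ne\emptyset$ have mean zero. By (11), the remaining term is $(-1)^{m-1}\sum_lP_l^m$.

**Statement 2.** Let $|T|=j\ge1$. The product (11) equals $1$ modulo $x^m$. Hence the coefficient in (10) equals
$$[x^{m-j}]\prod_{a\in T}(1+x\omega_aP_a)^{-1}.$$
This is a sum of $\binom{m-1}{j-1}$ products of probability measures, with coefficients of modulus one.

Integrating $g$ against one such product leaves a function of $j$ variables bounded by $\|g\|_\infty$. Integrating that function against $\prod_{a\in T}\xi_a$ centers it in each variable, which is an orthogonal projection in $L^2$. Terms with different $T$ are orthogonal. Therefore
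$$\operatorname{Var}z[g]\le\|g\|_\infty^2\sum_{j=1}^m\binom{mL}j\binom{m-1}{j-1}^2\le(4eL)^m\|g\|_\infty^2 .$$

**Statement 3.** Filter (5) computes a sample mean. After $\lceil256(4eL)^mB^2\rceil$ steps, its error exceeds $1/8$ with probability at most $1/4$. Take the median of $O(\log(2|\mathcal G|))$ runs, then apply Hoeffding's inequality and a union bound. ∎

### B. Upper Bounds in Low Dimension

*A finite net.* Under either noise model, Markov's inequality shows that with probability at least $0.9$, every $\theta_l$ lies within $R_0=\sqrt{10LD}$ of a point of $y(1)$. Let $\mathcal N$ be an $\eta$-net of these $L$ balls, with $|\mathcal N|\le L(3R_0/\eta)^D$. All further estimates use the later sets, so the overall success probability will be at least $0.8$.

**Lemma 3.** *Assume (G). Let $\varphi$ be entire on $\mathbb C^D$ and real on $\mathbb R^D$, with $|\varphi(\zeta)|\le Ae^{K|\operatorname{Im}\zeta|}$. For every $x\in\mathbb R^D$ and $m\ge1$, there is a kernel $g$ with $\lambda[g]=F(x):=\sum_l\varphi(\theta_l-x)$ and*
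$$\|g\|_\infty^2\le A^2\exp\big(K^2/m+2K\sqrt{D/m}\big). \tag{12}$$

*Proof.* Let $W,W'$ be independent standard Gaussian vectors. Let $\bar y$ be the mean of the $m$ arguments, and put $g=\mathbb E_W\varphi(\bar y-x+iW/\sqrt m)$, which is real by symmetry. For a system with parameter $\theta$,
$$\mathbb Eg=\mathbb E\varphi\big(\theta-x+(W'+iW)/\sqrt m\big)=\varphi(\theta-x).$$
The last step is the mean value property, since the law of $W'+iW$ is invariant under multiplication by complex numbers of modulus one. Gaussian concentration gives $\mathbb Ee^{u|W|}\le e^{u\sqrt D+u^2/2}$ for $u\ge0$, and (12) follows. ∎

For a complex vector $\zeta$, write $\zeta\cdot\zeta=\sum\zeta_j^2$. We will use
$$\big(\operatorname{Im}\sqrt{\zeta\cdot\zeta}\big)^2=\tfrac12\big(|\zeta\cdot\zeta|-\operatorname{Re}\zeta\cdot\zeta\big)\le|\operatorname{Im}\zeta|^2. \tag{13}$$

**Theorem 2, Statement 1.** Set $\eta=\epsilon/\log L$, $\epsilon_1=\epsilon-\eta$ and $K=\log(8L)/(\epsilon-2\eta)\sim r\log L$. Take the window [11]
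$$\varphi(\zeta)=\cos\Big(K\sqrt{\zeta\cdot\zeta-\epsilon_1^2}\Big).$$
By (13) applied to $(\zeta,i\epsilon_1)$, Lemma 3 holds with $A=e^{K\epsilon_1}=L^{1+o(1)}$.

On $\mathbb R^D$ we have $\varphi\ge-1$ everywhere, $\varphi(x)\le1$ for $|x|\ge\epsilon_1$, and $\varphi(x)\ge4L$ for $|x|\le\eta$. So $F(x)\ge3L$ if $\operatorname{dist}(x,\Theta)\le\eta$, and $F(x)\le L$ if $\operatorname{dist}(x,\Theta)\ge\epsilon_1$.

Estimate $F$ on $\mathcal N$ by Theorem 1, and keep the points whose estimate exceeds $2L$. The closed $\eta$-balls around them form an $\epsilon$-enclosure.

Choose $m=\lceil K/\sqrt{\log L}\rceil\sim\sqrt\alpha$. Since $\log L=o(\Gamma)$ and $D=o(\Gamma)$, (6) and (12) give
$$\log n\le m\log(4eL)+K^2/m+2K\sqrt{D/m}+o(\Gamma)=(2+o(1))\Gamma .$$

**Theorem 2, Statement 2.** Build the net from $L^2$ draws, which include every system with probability tending to one. Use the same window with $m=1$. For a mixture draw $y$, the statistic $Lg(y)$ is unbiased for $F(x)$. By (12), medians of means succeed with
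$$\log n\le K^2+2K\sqrt D+o(K^2)=(1+o(1))\alpha\log L .$$

**Theorem 3.** Take $\varphi(x)=\big(\sin(\kappa|x|)/(\kappa|x|)\big)^{2D}\ge0$, with $\kappa=C_D/\epsilon$. By (13), Lemma 3 holds with $A=1$ and $K=2D\kappa$.

For $u\ge1/2$, a ball of radius $u\epsilon$ contains $O_D(u^D)$ parameters. Summing over dyadic shells shows that, for $C_D$ large enough, $F(x)\le1/4$ whenever $\operatorname{dist}(x,\Theta)\ge\epsilon/2$. For a small enough $\eta=c_D\epsilon\le\epsilon/2$, we have $F(x)\ge3/4$ whenever $\operatorname{dist}(x,\Theta)\le\eta$.

Threshold at $1/2$ and proceed as above. With $m=\lceil K/\sqrt{\log L}\rceil$ we obtain $\log n=O(r\sqrt{\log r})$. ∎

### C. Upper Bounds in Arbitrary Dimension

We prove the upper bounds in Theorem 2, Statement 3, and in Theorem 4 together.

**Step 1. Parameters.** Let $R=32\sqrt{\log L}$ under (G) and $R=32$ under (U). In both cases $\epsilon\le R/2$. Let $d$ be the least even integer with $d\ge(R/\epsilon)\log(40L)$, and define
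$$Q(u)=T_d\big(1+2(\epsilon^2-u)/R^2\big)=\sum_jQ_ju^j .$$
Then $Q\ge-1$ on $\mathbb R$, $|Q|\le1$ on $[\epsilon^2,R^2]$, and $Q(0)\ge\frac12e^{d\epsilon/R}\ge20L$. All roots of $Q$ are positive, so for $u\ge0$,
$$\sum_j|Q_j|u^j=|Q(-u)|\le4^d(1+u/R^2)^d. \tag{14}$$

Under (G), let $m$ be the least odd integer with $m\ge256d/R^2$. Under (U), let $m=4d+1$. Use the net $\mathcal N$ with $\eta=(4d\,16^d)^{-1}\le\min(1,\epsilon/2)$.

A *candidate* is an element of $\mathcal N^L$. It is *accurate* if its $l$th entry is within $\eta$ of $\theta_l$ for every $l$.

Fix candidates $A,A'$ and a point $x\in A$ with $\operatorname{dist}(x,A')\ge\epsilon$. Translate so that $x=0$, and let $\mathcal C=A\cup A'$. We construct a kernel of $2m$ outputs that tests $A$ against $A'$. In Steps 2 and 3, consider a system whose parameter $\theta$ is within $\eta$ of some $c\in\mathcal C$, and put $t=|c|$.

**Step 2. Suppressing distant systems.** Let $w(y_1,\dots,y_m)$ be the indicator that, for every nonzero $c'\in\mathcal C$, the median of the numbers $c'\cdot y_i/|c'|$ is at most $R/4$.

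Such a median deviates from the common mean by $u$ or more in a given direction with probability at most $(4\tau(u))^{m/2}$. Here $\tau(u)=e^{-u^2/2}$ under (G), and $\tau(u)=u^{-2}$ under (U).

If $t=0$, then $\mathbb Ew\ge1-2L(4\tau(R/8))^{m/2}\ge1/2$. If $t>R$, taking $c'=c$ gives
$$\mathbb Ew\le(4\tau(t/2))^{m/2}\le(R/4t)^{4d}. \tag{15}$$
Indeed, the middle expression is $(4/t)^m$ under (U). Under (G) it is at most $e^{-mt^2/32}\le e^{-8dt^2/R^2}$.

**Step 3. Estimating the polynomial.** Put $G(t)=(1+t^2/R^2)^d$. We construct a polynomial $P$ that equals $Q(|\cdot|^2)$ on $\mathcal C$, and a statistic $h$ of $m$ further outputs, such that
$$\mathbb Eh=P(\theta),\qquad\|h\|\le S\,G(t). \tag{16}$$

Under (U), let $\Pi$ be the orthogonal projection onto the span of $\mathcal C$. Take
$$P(\theta)=Q(|\Pi\theta|^2),\qquad h=\sum_jQ_j\prod_{i=1}^j(\Pi y_{2i-1}\cdot\Pi y_{2i}).$$
Each inner product has $L^2$ norm at most $|\theta|^2+2L$. So (14) gives (16) with $S=(8L)^d$.

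Under (G), let $\Pi_j$ be the orthogonal projection onto $\operatorname{span}\{c'^{\otimes j}:c'\in\mathcal C\}$. Take
$$P(\theta)=\sum_jQ_j|\Pi_j\theta^{\otimes j}|^2,\qquad h=\mathbb E_WP(\bar y+iW/\sqrt m),$$
with $P$ extended to $\mathbb C^D$ as a polynomial. Unbiasedness follows as in Lemma 3.

For a form $p(\theta)=\langle X,\theta^{\otimes b}\rangle$, the Hermite expansion shows that the corresponding estimator has second moment
$$\sum_{i=0}^b\frac{\|\nabla^ip(\theta)\|_F^2}{i!\,m^i}\le\|X\|_F^2\sum_{i=0}^b\binom bi\Big(\frac bm\Big)^i|\theta|^{2(b-i)}=\|X\|_F^2\Big(|\theta|^2+\frac bm\Big)^b .$$
Apply this with $b=2j$ and $X=\Pi_j$. Since $\Pi_j$ has rank at most $2L$, we have $\|X\|_F^2\le2L$ in every dimension. Also $2+2d/m\le R^2$. So (14) gives (16) with $S=\sqrt{2L}\,8^d$.

In both cases, differentiating $P$ termwise and using (14) gives
$$|P(\theta)-P(c)|\le2d\,\eta\,8^dG(t)=\tfrac12\,2^{-d}G(t).$$
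Let $\tilde h$ be $h$ clipped to $[-B,B]$, where $B=2\cdot4^dS^2$. Clipping changes the mean by at most $\|h\|^2/B$. Hence
$$|\mathbb E\tilde h-Q(t^2)|\le\tfrac12\,2^{-d}G(t)+\tfrac12\,4^{-d}G(t)^2. \tag{17}$$
For $t\le R$ the right side is at most $1$. For $t>R$, (14) and (17) give $|\mathbb E\tilde h|\le(4t/R)^{4d}$.

**Step 4. The tests.** Take the kernel $g=w\tilde h$. By (15) and (17), the system contributes at least $-2$ to $\lambda[g]$. It contributes at most $2$ if $t\ge\epsilon$, and at least $9L$ if $t=0$. So $\lambda[g]\ge7L$ when $A$ is accurate, and $\lambda[g]\le2L$ when $A'$ is accurate.

Estimate $\lambda[g]$ for all triples $(A,A',x)$. For each triple, discard $A'$ if the estimate exceeds $4L$, and discard $A$ otherwise. An accurate candidate is never discarded, and every other survivor is at Hausdorff distance less than $\epsilon$ from it. Thickening any survivor by $3\epsilon/2$ gives a $3\epsilon$-enclosure.

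There are at most $L|\mathcal N|^{2L}$ triples, so (6) gives
$$\log n=O\big(m\log L+\log B+\log(LDd)\big).$$
Under (G) this is $O(d+\log D)=O(\Gamma+\log D)$. Under (U) it is $O(d\log L+\log D)=O(r\log^2L+\log D)$. Finally, replace $\epsilon$ by $\epsilon/3$. ∎

### D. A Moment-Preserving Path

**Lemma 4.** *Let $0<\epsilon<R$, $d\ge1$, $\gamma=2\operatorname{artanh}(\epsilon/R)$ and $N=\lceil de^{d\gamma}\rceil$. There are $2Nd+2$ smooth monotone paths $\vartheta_l(t)$, $0\le t\le\epsilon$, such that:*

1. *Two of the paths are $\pm t$, and all the others satisfy $\epsilon<|\vartheta_l(t)|<R$.*
2. *$\sum_l\dot\vartheta_l\,p(\vartheta_l)=0$ for every polynomial $p$ of degree at most $2d$.*

*Proof.* Define
$$Q(u)=T_d\Big(\frac{R^2+\epsilon^2-2u}{R^2-\epsilon^2}\Big),\qquad H_t(u)=\Big(\frac{u-\epsilon^2}{u-t^2}\Big)^{1/N}.$$
Let $Q_t$ be the polynomial part of $QH_t$ at infinity. Then
$$(u-t^2)Q_t(u)^N=(u-\epsilon^2)Q(u)^N\big(1+O(u^{-d-1})\big).$$
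Taking logarithms shows that the first $d$ power sums of the roots of $(u-t^2)Q_t^N$ do not depend on $t$.

By Stieltjes inversion, $H_t(u)=1-\int(u-v)^{-1}\mu_t(dv)$. Here $\mu_t$ is a nonnegative measure on $[t^2,\epsilon^2]$ with mass $(\epsilon^2-t^2)/N$. Thus
$$Q_t(u)=Q(u)-\int\frac{Q(u)-Q(v)}{u-v}\,\mu_t(dv).$$
The maximum of $|Q'|$ on $[0,R^2]$ is attained at $0$. So on $[\epsilon^2,R^2]$,
$$|Q_t-Q|\le\frac{\epsilon^2|Q'(0)|}N=\frac{d\tanh(\gamma/2)\sinh(d\gamma)}N<1 .$$

The polynomial $Q$ alternates between $1$ and $-1$ at $d+1$ points of this interval. Hence $Q_t$ has $d$ simple roots $u_j(t)\in(\epsilon^2,R^2)$, and they are smooth in $t$.

Take the paths $\pm t$, together with $N$ copies of each $\pm\sqrt{u_j(t)}$. Their power sums of degree at most $2d+1$ are constant. Differentiating gives Statement 2.

Differentiating the power sums in $u$ also gives $N\dot u_j=-2t\,\ell_j(t^2)$, where $\ell_j$ is the Lagrange basis polynomial for the nodes $u_1,\dots,u_d$. This is nonzero for $t>0$, which proves monotonicity. ∎

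For $\rho>1$, let $\mathcal E_\rho$ be the filled ellipse with foci $\pm R$ and semi-minor axis $R\sinh(\log\rho)$. Bernstein's theorem [16, Theorem 8.2] states that a function analytic and bounded by $B$ on $\mathcal E_\rho$ is within $2B\rho^{-2d}/(\rho-1)$ on $[-R,R]$ of its Chebyshev truncation of degree $2d$. Pairing with unit vectors extends this to Hilbert-valued functions.

If there are at most $L$ paths in Lemma 4, their total length is at most $LR$. So for any such function $\Psi$,
$$\int_0^\epsilon\Big\|\sum_l\dot\vartheta_l\Psi(\vartheta_l)\Big\|\,dt\le\frac{2BLR}{\rho-1}\,\rho^{-2d}. \tag{18}$$
In particular, if Lemma 2 applies on $\mathcal E_\rho$ with $J=\lceil2d\log\rho\rceil$ relays, then
$$\int_0^\epsilon\sqrt I\,dt\le LR\Big(\frac4{\rho-1}+s\Big)\rho^{-2d}. \tag{19}$$
The origin is a parameter at $t=0$. At $t=\epsilon$, every moving parameter has modulus at least $\epsilon$. So (9) applies whenever the fixed parameters also have modulus at least $\epsilon$.

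### E. Lower Bounds

Extra coordinates with zero parameters carry no information. It therefore suffices to construct the paths in dimension one for Theorems 2 and 4, and in dimension two for Theorem 3.

Let $\phi_\theta$ be the $N(\theta,I)$ density, continued analytically to complex $\theta$. For real $c$,
$$\int\phi_\theta=1,\qquad\int|\phi_\theta|=e^{|\operatorname{Im}\theta|^2/2},\qquad\int\frac{|\phi_\theta|^2}{\phi_c}=e^{|\theta-c|^2}. \tag{20}$$
These bounds are locally uniform, so the functions $U_j$ below are entire as $L^2$-valued maps.

**Theorem 2, Statement 1.** Fix $\beta\in(0,1/2)$. Apply Lemma 4 with $R=\log L$ and $d=\lfloor(1-\beta)\gamma^{-1}\log L\rfloor$. Choose $\rho$ so that $\mathcal E_\rho$ has semi-minor axis $b=\sqrt{(1-2\beta)\log L}$.

The assumptions give $\epsilon^2=o(\log L)$ and $d=L^{o(1)}$. Also $\gamma\sim2\epsilon/R$ and $\log\rho\sim b/R$. Hence
$$2d\log\rho\sim(1-\beta)\sqrt{1-2\beta}\;\Gamma .$$

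Use $J=\lceil2d\log\rho\rceil$ relays. Each has sites at $\pm(\epsilon+i)$, $0\le i\le\lceil2R\rceil$, listed in increasing order, with $M=\lceil L^{1-\beta}\rceil$ systems per site. The paths and relays use $L^{1-\beta+o(1)}$ systems. Put the remaining systems at $\epsilon$.

Consecutive sites are at most $\max(1,2\epsilon)$ apart, so $\delta\le L^{-1+\beta+o(1)}$. If $\vartheta$ is within distance $1$ of $\mathcal E_\rho$, then $|\operatorname{Im}\vartheta|\le b+1$, and some site is within $\epsilon+1$ of $\operatorname{Re}\vartheta$. By (7) and (20),
$$\|U_j(\vartheta)\|^2\le e^{b^2}L^{-1+\beta+o(1)}=L^{-\beta+o(1)} .$$
Cauchy's estimate gives the same bound for $U_j'$ on $\mathcal E_\rho$. So Lemma 2 applies with $s=1$.

By (9) and (19), $\log n_G\ge4d\log\rho-O(\log L)$. Letting $\beta\downarrow0$ gives $\log n_G\ge(2-o(1))\Gamma$.

**Theorem 2, Statement 2.** Use the same formula for $d$, but now with $R=r\log^2L$ and $b=(1-\beta)r\log L$. Then $d=L^{o(1)}$ and $2d\log\rho\sim b^2$. Place one fixed system at each site $\pm(\epsilon+i)$, $0\le i\le\lceil2R\rceil$, and the remaining systems at $\epsilon$.

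Let $\bar p$ be the mixture density at time $t$. Its score is $\sum_l\dot\vartheta_l\Psi(\vartheta_l)$, where $\Psi(\vartheta)=\partial_\vartheta\phi_\vartheta/(L\bar p)$ is regarded as an element of $L^2(\bar p)$.

We have $L\bar p\ge\phi_c$ for every site $c$. So (20) and Cauchy's estimate give, on $\mathcal E_\rho$ and uniformly in $t$,
$$\|\Psi\|^2\le e^{(b+1)^2+(\epsilon+1)^2}.$$
The argument for (18) applies at each $t$. Since $\log L=o(b^2)$, it yields $\int\sqrt I\,dt\le e^{-(1/2-o(1))b^2}$.

By (9), $\log n_{\rm iid}\ge(1-o(1))(1-\beta)^2\alpha\log L$. Let $\beta\downarrow0$.

**Theorem 2, Statement 3.** Let all parameters be equal. Any point of an enclosure then estimates a Gaussian mean to within $\epsilon$ from $nL$ samples. Gaussian priors of growing variance show that the minimax success probability is at most $\mathbb P(\chi^2_D\le nL\epsilon^2)$. Hence $nL\epsilon^2\ge cD$ for an absolute constant $c>0$, and
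$$\log n\ge\log D-O(\log L). \tag{21}$$
The lower bound of Statement 1 holds in every dimension. Averaging it with (21) proves the claim.

**Theorem 4.** Let the outputs be $\pm1$, with $f_\vartheta(y)=(1+\vartheta y)/2$ and $|\vartheta|\le R=1/2$. The noise variance is at most $1$, and $s\le2$.

Apply Lemma 4 with $d=\lfloor r\log L/20\rfloor$. Since $\epsilon\le1/4$, we have $\gamma\le5\epsilon$ and $e^{d\gamma}\le L^{1/4}$.

Let $\rho=L^{1/8}$. Use $J=\lceil2d\log\rho\rceil$ relays, each with a single site of mean $1/2$ and $M=\lceil\sqrt L\rceil$. The paths and relays use $O(L^{3/4}\log^2L)$ systems. Give the remaining systems mean $1/2$.

Here $\delta=0$, so (7) gives $\|U_j\|=O(L^{-1/8})$ within distance $1$ of $\mathcal E_\rho$. Lemma 2 applies as before. By (9) and (19),
$$\log n_U\ge4d\log\rho-O(\log L)\ge\tfrac1{50}\,r\log^2L .$$
Since (U) contains (G), the bound (21) also holds. Averaging the two bounds proves the claim.

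**Theorem 3.** Set
$$\Delta=2\epsilon,\quad c=\tfrac12\min(1,\nu-1),\quad q=\lceil r^c\rceil,\quad R^2=\frac{c\log r}{200},\quad d=\Big\lfloor\frac R\Delta\Big\rfloor .$$
Let $f_\vartheta=\phi_{R(\cos\vartheta,\sin\vartheta)}$. The moving systems form two regular polygons that rotate in opposite directions. Their angles are
$$\frac{2\pi l}d+t\quad\text{and}\quad\frac{(2l+1)\pi}d-t,\qquad0\le l<d,\quad0\le t\le\frac\pi{4d}.$$
Their mutual distances stay at least $R/d\ge\Delta$. The point $(R,0)$ is a parameter at $t=0$. At the final time it is at distance at least $R/(2d)\ge\epsilon$ from all the moving parameters.

Use $J=d$ relays with $M=1$. Relay $j$ has sites $(2R+a\Delta,\,j\Delta)$, $1\le a\le q$. So far we have used $O(r^{1+c}\sqrt{\log r})<L$ systems. Place the rest far away and mutually separated. The whole configuration is then $\Delta$-separated, and (9) applies.

For large $r$, every site has norm at most $4R$, and $\delta\le2q\Delta^2\le2/q$. For $|\operatorname{Im}\vartheta|\le2$, the center of $f_\vartheta$ has norm at most $6R$. Using (20) and $1/p\le q^{-2}\sum_a1/p_a$, we get
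$$\int\frac{|f_\vartheta|^2}p\le\frac{e^{100R^2}}q,\qquad\int|f_\vartheta|\le e^{18R^2}.$$
By (7), $\|U_j\|=O(r^{-c/4})$ on this strip. So Lemma 2 applies for $|\operatorname{Im}\vartheta|\le1$, with $s=R$.

The function $\Psi$ is $2\pi$-periodic, so its Fourier coefficient of order $j$ has norm at most $2e^{-|j|}$. Summing over one polygon leaves only the orders divisible by $d$. The order zero cancels between the two polygons.

Therefore (8) gives $\sqrt I=O(dRe^{-d})$. By (9), $\log n_{\rm sep}\ge2d-O(\log d)$, and $d\asymp r\sqrt{\log r}$. ∎

### F. The Elementary Symmetric Transform for Large $L$

Let $D=1$ and $\theta_l=0$ for all $l$, with standard Gaussian noise. Define $\hat\theta_1,\dots,\hat\theta_L$ by
$$\prod_l(x+\hat\theta_l)=\frac1n\sum_{k=1}^n\prod_l\big(x+y_l(k)\big).$$
Suppose $n,L\to\infty$ with $\log n=o(L)$.

Given all outputs except $y_1(1)$, the constant coefficient is Gaussian with standard deviation $n^{-1}\prod_{l\ge2}|y_l(1)|$. Since $\mathbb E\log|y_l(1)|>-\log2$, this coefficient has modulus at least $2^{-L}$ with probability tending to one. The arithmetic-geometric mean inequality then gives $L^{-1}\sum|\hat\theta_l|^2\ge1/4$.

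On the other hand, Newton's identity gives $L^{-1}\sum\hat\theta_l^2=O_P(n^{-1/2})$. Hence
$$L^{-1}\sum_l(\operatorname{Re}\hat\theta_l)^2\ge\tfrac18-o_P(1).$$
So the error of this estimator stays bounded away from zero at subexponential sample sizes.
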